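# Virtual Normals and Full Nonconvex Subdifferential Calculus in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

Fréchet ε-subgradients obey an approximate sum rule only in Asplund spaces. We replace a single subgradient by a weak-star compact convex set and determine exactly how small such sets can be taken in the sum rule for a Lipschitzian and a lower semicontinuous function. Passing to the limit along nets gives a normal cone whose elements lie in an enlargement of the dual space. For closed sets and lower semicontinuous functions in any Banach space, this cone satisfies the exact extremal principle and gives exact covering bounds. Under pointbased qualification conditions it obeys intersection, sum, marginal function and chain rules; the last two also need a lower semicompactness assumption. Up to closure, it is the only cone with values in this enlargement that gives exact covering bounds and obeys two elementary rules. Its projection to the dual space is the nucleus of Ioffe's G-normal cone.

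*Keywords:* Nonsmooth analysis, nonconvex calculus, non-Asplund spaces, fragmentability, extremal principle

*2020 Mathematics Subject Classification:* Primary 49J52; Secondary 49J53, 46B20

## 1. Introduction

In finite dimensions the limiting normal cone, with the subdifferential and coderivative built from it, has two features that account for most of its applications. It has *full calculus*: rules for intersections, sums, compositions and marginal functions hold for closed sets and lower semicontinuous (l.s.c.) functions under pointbased qualification conditions. It is also *exact*: the covering bound of a multifunction is computed from the normals to its graph at the reference point. See [14, 15].

In a Banach space this cone is defined through weak-star sequential limits of Fréchet ε-normals. Mordukhovich and Shao developed its calculus in Asplund spaces [17]. In [16] they pointed out that this leaves out $C$, $L^1$ and $L^\infty$, which are needed in optimal control, and they proved rules valid in every Banach space. Most of those rules require a strictly differentiable component. Some restriction is unavoidable, since the approximate sum rule [5] and the extremal principle [7] each characterize Asplund spaces.

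Two nonconvex theories reach further. Fabian, Loewen and Mordukhovich [6] treat Asplund generated spaces, a class that excludes $L^\infty[0,1]$. Ioffe's G-subdifferential has calculus in all Banach spaces under Lipschitz or compactness-type assumptions [9, 12], and it has an axiomatic characterization [10]. The covering conditions it provides are in general only sufficient; see [11]. We know of no published normal cone that has both of the above features in all Banach spaces.

This paper constructs such a cone and proves a uniqueness theorem for it. We start from the emphasis in [16] on keeping $\varepsilon>0$. An ε-subgradient is in effect a dual ball whose minimum function is a local minorant of the increment. Outside Asplund spaces there may be no small ball with this property, so we allow other convex sets and other meanings of "small". The results are as follows.

1. The approximate sum rule holds with sets lying close to members of a family $\mathcal C$ of weak-star closed convex sets if and only if $\mathcal C$ has a fragmentability property (Theorem 3.3). Every countable cover of $X^*$ by such sets qualifies, for every $X$. For singletons we recover Fabian's theorem [5], without the separable reduction used in [1, 5].
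2. Limits of these sets form a cone $N^\sharp$ in an enlargement $X^\sharp$ of $X^*$. In every Banach space it is exact and has full calculus in the above sense. The chain and marginal function rules carry a lower semicompactness assumption, as they do in finite dimensions (Sections 4 and 5).
3. Among assignments with values in $X^\sharp$, exactness and two elementary rules determine $N^\sharp$ up to closure (Theorem 6.1). No assignment with values in $X^*$ has these three properties (Example 6.3).
4. In Asplund spaces $N^\sharp$ consists of limits of Fréchet ε-normals. In every Banach space its projection to $X^*$ is the nucleus of Ioffe's cone (Theorem 6.2).

We borrow several ideas. One-sided approximation by convex sets goes back to Pshenichnyi [19] and underlies Demyanov's exhausters [2]. The space $X^\sharp$ is modeled on the types of Krivine and Maurey [13]. The sum of squares in Lemma 3.1 comes from renorming theory [3]. The passage from Ekeland's principle to covering, and from covering to exact penalization, follows the usual pattern [11].

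Section 2 contains the definitions and Section 3 the approximate sum rules. Sections 4 and 5 develop the calculus. Section 6 treats uniqueness and the relation to earlier constructions.

All spaces are real Banach spaces, products carry the sum norm, and linear operators are bounded. We write $B(x,r)$ for a closed ball and $\mathbb B^*$ for the dual unit ball. For two sets we put $\operatorname{gap}(P,Q):=\inf\{\|a-b\|\mid a\in P,\ b\in Q\}$, with $\inf\emptyset=\infty$. L.s.c. functions take values in $(-\infty,\infty]$.

We use Ekeland's principle [4] in the following form. Let $g$ be l.s.c. and bounded below on a complete metric space, let $g(a)<\infty$, and let $\delta>0$. Then some $a'$ satisfies $g(a')+\delta d(a',a)\le g(a)$ and $g(b)\ge g(a')-\delta d(b,a')$ for all $b$.

## 2. Basic definitions and properties

For a nonempty weak-star compact set $K\subset X^*$ put
$$m_K(h):=\min_{p\in K}\langle p,h\rangle .$$
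This function is superadditive, and it is $R$-Lipschitzian if $K\subset R\mathbb B^*$. If $K$ is also convex, the separation theorem gives
$$m_K(h)\le\varepsilon\|h\|\ \ \forall h\in X\iff K\cap\varepsilon\mathbb B^*\ne\emptyset. \tag{2.1}$$

**Definition 2.1.** Let $f(x)$ be finite and $\varepsilon\ge0$. A nonempty weak-star compact convex set $K\subset X^*$ is an *ε-subgradient set* of $f$ at $x$ if
$$f(x+h)\ge f(x)+m_K(h)-\varepsilon\|h\|\quad\text{for all } h \text{ near } 0. \tag{2.2}$$
The family of these sets is denoted by $\mathcal S_\varepsilon f(x)$. When $f$ is the indicator function of $\Omega$ we write $\mathcal N_\varepsilon(x;\Omega)$. Then (2.2) says that $m_K(u-x)\le\varepsilon\|u-x\|$ for $u\in\Omega$ near $x$.

The Fréchet ε-subdifferential $\hat\partial_\varepsilon f(x)$ of [16] consists of the $p$ such that $\{p\}\in\mathcal S_{\varepsilon'}f(x)$ for all $\varepsilon'>\varepsilon$. Clearly
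$$K\in\mathcal S_\varepsilon f(x),\quad K\subset p+\delta\mathbb B^*\quad\Longrightarrow\quad\{p\}\in\mathcal S_{\varepsilon+\delta}f(x). \tag{2.3}$$

Let $\Gamma(X)$ be the set of convex functions $\varphi:X^*\to\mathbb R$ that are weak-star l.s.c. and norm Lipschitzian. It contains the elements of $X$ and all equivalent dual norms. It also contains $\operatorname{dist}(\cdot,C)$ for every nonempty weak-star closed convex $C$, since the sublevel sets $C+r\mathbb B^*$ are weak-star closed.

**Definition 2.2.** Embed $X^*$ in the product space $\mathbb R^{\Gamma(X)}$ by $p\mapsto(\varphi(p))_\varphi$, and let $X^\sharp$ be its closure. The elements $\xi$ of $X^\sharp$ are *virtual functionals*. We write $\varphi(\xi)$ for the coordinates of $\xi$; in particular $\|\xi\|$ is defined. The coordinates indexed by $X$ define a functional $\rho(\xi)\in X^*$.

Convergence of nets in $X^*$ is understood in $X^\sharp$ unless stated otherwise. For sets, $K_\alpha\to\xi$ means that every neighborhood of $\xi$ eventually contains $K_\alpha$.

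**Proposition 2.3.**

(i) *The sets $\{\xi\mid\|\xi\|\le r\}$ are compact, and $\|\xi\|=0$ only for $\xi=0$. The topology induced on $X^*$ is the norm topology. If $p_\alpha\to\xi$ and $\|q_\alpha-p_\alpha\|\to0$, then $q_\alpha\to\xi$.*

(ii) *For every linear $A:X\to Y$, the adjoint $A^*$ has a unique continuous extension $A^\sharp:Y^\sharp\to X^\sharp$.*

(iii) *$(X\times\mathbb R)^\sharp$ is naturally identified with $X^\sharp\times\mathbb R$.*

**Proof.** If $\varphi$ is $l$-Lipschitzian, then $|\varphi(\xi)-\varphi(0)|\le l\|\xi\|$. With Tychonoff's theorem this gives the first sentence of (i). The rest of (i) holds because every $\varphi$ is Lipschitzian and $\|\cdot-p\|\in\Gamma(X)$. Assertion (ii) follows from $\varphi\circ A^*\in\Gamma(Y)$. Finally, $\varphi(\cdot,s)\in\Gamma(X)$ for $\varphi\in\Gamma(X\times\mathbb R)$. So by (i), if $p_\alpha\to\xi$ and $s_\alpha\to s$, then $(p_\alpha,s_\alpha)$ has a limit depending only on $(\xi,s)$. Conversely, convergence of the pairs implies convergence of both components by (ii). □

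Put $t\xi:=(tI)^\sharp\xi$ for $t\in\mathbb R$. Applying (ii) to the inclusions of $X$ and $Y$ in $X\times Y$, we obtain the *marginals* $\zeta_X\in X^\sharp$ and $\zeta_Y\in Y^\sharp$ of $\zeta\in(X\times Y)^\sharp$. They satisfy $\|\zeta\|=\max\{\|\zeta_X\|,\|\zeta_Y\|\}$.

For $P,Q\subset X^\sharp$, let $P+Q$ be the set of limits of nets $p_\alpha+q_\alpha$, where $p_\alpha\in X^*$ converges to an element of $P$ and $q_\alpha\in X^*$ to an element of $Q$. For subsets of $X^*$ this is the usual sum.

**Definition 2.4.** Let $\bar x\in\Omega\subset X$. The *virtual normal cone* $N^\sharp(\bar x;\Omega)$ consists of the $\xi\in X^\sharp$ with the following property. For every neighborhood $W$ of $\xi$ and every $\varepsilon>0$ there are $x\in\Omega\cap B(\bar x,\varepsilon)$ and $K\in\mathcal N_\varepsilon(x;\Omega)$ with $K\subset W$.

For a function $f$ finite at $\bar x$, and for $F:X\rightrightarrows Y$ with $\bar y\in F(\bar x)$, the *subdifferential*, *singular subdifferential* and *coderivative* are
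$$\partial^\sharp f(\bar x):=\{\xi\mid(\xi,-1)\in N^\sharp((\bar x,f(\bar x));\operatorname{epi}f)\},$$
$$\partial^\sharp_\infty f(\bar x):=\{\xi\mid(\xi,0)\in N^\sharp((\bar x,f(\bar x));\operatorname{epi}f)\},$$
$$D^\sharp F(\bar x,\bar y)(\eta):=\{\zeta_X\mid\zeta\in N^\sharp((\bar x,\bar y);\operatorname{gph}F),\ \zeta_Y=-\eta\}.$$

Thus $\xi\in N^\sharp(\bar x;\Omega)$ exactly when $\xi$ has an *approximating net*:
$$\Omega\ni x_\alpha\to\bar x,\qquad 0<\varepsilon_\alpha\to0,\qquad K_\alpha\in\mathcal N_{\varepsilon_\alpha}(x_\alpha;\Omega),\qquad K_\alpha\to\xi .$$
Passing to a tail, we always assume that $\varepsilon_\alpha\le1$ and that all $K_\alpha$ lie in one ball $R\mathbb B^*$. By definition, $N^\sharp(\bar x;\Omega)$ is a closed cone containing $0$. It depends only on the part of $\Omega$ near $\bar x$ and is unchanged by equivalent renorming.

**Proposition 2.5.** *One has $N^\sharp(\bar x;X)=\{0\}$. The marginals of any $\zeta\in N^\sharp((\bar x,\bar y);\Omega\times\Lambda)$ belong to $N^\sharp(\bar x;\Omega)$ and $N^\sharp(\bar y;\Lambda)$. Moreover,*
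$$N^\sharp((\bar x,0);\Omega\times(-\infty,0])=N^\sharp(\bar x;\Omega)\times[0,\infty). \tag{2.4}$$

**Proof.** The first assertion follows from (2.1). Fixing one variable in Definition 2.1 shows that the projections of an approximating net are approximating nets, which gives the second.

If $K\in\mathcal N_\varepsilon(t;(-\infty,0])$, then $\max K\ge-\varepsilon$. Together with the second assertion this gives "$\subset$" in (2.4). Conversely, $K\in\mathcal N_\varepsilon(x;\Omega)$ and $s\ge0$ imply $K\times\{s\}\in\mathcal N_\varepsilon((x,0);\Omega\times(-\infty,0])$. □

## 3. Approximate sum rules

Large subgradient sets are easy to find: $l\mathbb B^*\in\mathcal S_0f(x)$ whenever $f$ is $l$-Lipschitzian. The following lemma lets us shrink them in any Banach space.

**Lemma 3.1.** *Let $f$ be l.s.c., $K\in\mathcal S_\varepsilon f(x)$, $\varphi_1,\dots,\varphi_n\in\Gamma(X)$ and $\delta>0$. Then there are a point $x'$ with*
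$$\|x'-x\|+|f(x')-f(x)|<\delta \tag{3.1}$$
*and a set $K'\in\mathcal S_{\varepsilon+\delta}f(x')$ such that $K'\subset K$ and each $\varphi_i$ has oscillation at most $\delta$ on $K'$.*

**Proof.** Let $K\subset R\mathbb B^*$, and let (2.2) hold for $\|h\|\le r$. Adding constants, we may assume that $\varphi_i\ge0$ on $K$. On $K$ the function $\Psi:=\sum_i\varphi_i^2$ is convex and weak-star l.s.c., takes values in some interval $[0,b]$, and satisfies
$$\Psi\Big(\frac{p+q}2\Big)\le\frac{\Psi(p)+\Psi(q)}2-\frac14\sum_i(\varphi_i(p)-\varphi_i(q))^2. \tag{3.2}$$
For $t>0$ put
$$k(h):=\min_{p\in K}[\langle p,h\rangle+t\Psi(p)],\qquad g(h):=f(x+h)-f(x)-k(h)+\varepsilon\|h\|.$$
Then $k$ is $R$-Lipschitzian and $m_K\le k\le m_K+tb$. Hence $g(0)\le0$, and $g\ge-tb$ on $B(0,r)$. Ekeland's principle gives $h'\in B(0,r)$ with $\|h'\|\le tb/\delta$, $|g(h')|\le tb$ and
$$g(h)\ge g(h')-\delta\|h-h'\|\quad\forall h\in B(0,r). \tag{3.3}$$
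As $t\downarrow0$, the quantities $h'$, $g(h')$ and $k(h')$ tend to zero. We can therefore fix $t$ so that $\|h'\|<r$ and $x':=x+h'$ satisfies (3.1).

The set
$$K':=\{p\in K\mid\langle p,h'\rangle+t\Psi(p)\le k(h')+t\delta^2/4\}$$
is nonempty, convex and weak-star compact. For $p,q\in K'$, testing the minimum $k(h')$ at $(p+q)/2$ and using (3.2) gives $\sum_i(\varphi_i(p)-\varphi_i(q))^2\le\delta^2$.

Let $2R\|e\|\le t\delta^2/4$, and let $p$ attain the minimum in $k(h'+e)$. Then
$$\langle p,h'\rangle+t\Psi(p)=k(h'+e)-\langle p,e\rangle\le k(h')+2R\|e\|,$$
so $p\in K'$. Consequently $k(h'+e)\ge k(h')+\langle p,e\rangle\ge k(h')+m_{K'}(e)$. Together with (3.3) this gives
$$f(x'+e)-f(x')\ge m_{K'}(e)-(\varepsilon+\delta)\|e\|$$
for all small $e$. □

**Definition 3.2.** A family $\mathcal C$ of nonempty weak-star closed convex subsets of $X^*$ is *fragmenting* if, for every nonempty weak-star compact $M\subset X^*$ and every $\delta>0$, there are a weak-star open set $W$ and $C\in\mathcal C$ with
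$$\emptyset\ne M\cap W\subset C+\delta\mathbb B^*.$$

**Theorem 3.3.** *Let $X$ be any Banach space and $\mathcal C$ a family of nonempty weak-star closed convex subsets of $X^*$. The following are equivalent.*

(a) *$\mathcal C$ is fragmenting.*

(b) *For every l.s.c. $f$, every $K\in\mathcal S_\varepsilon f(x)$ and every $\delta>0$ there are $x'$ satisfying (3.1), $C\in\mathcal C$ and $K'\in\mathcal S_{\varepsilon+\delta}f(x')$ with $K'\subset K\cap(C+\delta\mathbb B^*)$.*

(c) *Let $f_1,f_2$ be l.s.c., let $f_1+f_2$ have a finite local minimum at $\bar x$, and let $f_1$ be Lipschitzian around $\bar x$. Then for every $\delta>0$ there are $x_1,x_2$, $C\in\mathcal C$ and $K\subset C+\delta\mathbb B^*$ such that $\|x_i-\bar x\|<\delta$, $|f_i(x_i)-f_i(\bar x)|<\delta$ and*
$$K\in\mathcal S_\delta f_1(x_1),\qquad -K\in\mathcal S_\delta f_2(x_2).$$

(d) *For every concave Lipschitzian $f$ and every $\delta>0$ there are $x\in X$, $C\in\mathcal C$ and $K\in\mathcal S_\delta f(x)$ with $K\subset C+\delta\mathbb B^*$.*

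**Proof.** (a)⇒(b). Define weak-star compact sets $M_\gamma$ by transfinite induction, starting with $M_0:=K$. If $M_\gamma\neq\emptyset$, choose a weak-star open $W_\gamma$ and $C_\gamma\in\mathcal C$ with
$$\emptyset\ne M_\gamma\cap W_\gamma\subset C_\gamma+(\delta/2)\mathbb B^*,$$
and put $M_{\gamma+1}:=M_\gamma\setminus W_\gamma$. At limit ordinals take intersections. The sets decrease strictly, so they are eventually empty.

Let $L\subset K$ be nonempty and weak-star compact. By compactness, the first ordinal $\beta$ with $L\cap M_\beta=\emptyset$ is a successor, say $\gamma(L)+1$. Then $L$ meets $M_{\gamma(L)}\cap W_{\gamma(L)}$. Hence $L$ contains a point within $\delta/2$ of $C_{\gamma(L)}$.

Call $L\subset K$ *admissible* if $L\in\mathcal S_{\varepsilon'}f(x')$ for some $\varepsilon'<\varepsilon+\delta$ and some $x'$ satisfying (3.1). The set $K$ is admissible. Choose an admissible $L$ for which $\gamma:=\gamma(L)$ is least. Lemma 3.1, with a sufficiently small parameter, gives an admissible $K'\subset L$ on which $\operatorname{dist}(\cdot,C_\gamma)$ has oscillation at most $\delta/2$. Since $K'\subset L$, we have $\gamma(K')\le\gamma$, and minimality forces equality. Thus some point of $K'$ is within $\delta/2$ of $C_\gamma$, and so $K'\subset C_\gamma+\delta\mathbb B^*$.

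(a)⇒(c). Projecting compact sets to the first factor shows that $\{C\times X^*\mid C\in\mathcal C\}$ is fragmenting in $(X\times X)^*$. Let $l$ be a Lipschitz modulus of $f_1$ around $\bar x$, and put
$$f(x_1,x_2):=f_1(x_1)+f_2(x_2),\qquad L:=\{(p,-p)\mid\|p\|\le l\}.$$
For small $h_1,h_2$,
$$f(\bar x+h_1,\bar x+h_2)\ge(f_1+f_2)(\bar x+h_2)-l\|h_1-h_2\|\ge f(\bar x,\bar x)+m_L(h_1,h_2).$$
Thus $L\in\mathcal S_0f(\bar x,\bar x)$. Apply (a)⇒(b) on $X\times X$ with $\delta'<\delta/(l+1)$ so small that $f_1$ is $l$-Lipschitzian on $B(\bar x,\delta')$. We get a point $(x_1,x_2)$ and a set $\{(p,-p)\mid p\in K\}\in\mathcal S_{\delta'}f(x_1,x_2)$ with $K\subset C+\delta'\mathbb B^*$. Fixing each variable in turn gives the two required memberships. By (3.1), each $|f_i(x_i)-f_i(\bar x)|$ is at most $(l+1)\delta'$.

Each of (b) and (c) implies (d). In (b) take $\varepsilon=0$ and a large ball for $K$; in (c) take $f_1=f$ and $f_2=-f$.

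(d)⇒(a). Given $M$ and $\delta$, apply (d) to $f=m_M$, and let the resulting inequality (2.2) hold for $\|h\|\le r$. The set of $p\in M$ with $\langle p,x\rangle<f(x)+\delta r$ is nonempty and relatively weak-star open. For such $p$ and $\|h\|=r$,
$$\langle p,h\rangle\ge f(x+h)-\langle p,x\rangle\ge m_K(h)-2\delta r.$$
By (2.1) applied to $K-p$, we obtain $p\in K+2\delta\mathbb B^*\subset C+3\delta\mathbb B^*$. □

**Corollary 3.4.**

(i) *In every Banach space the sum rule* (c) *holds for every countable cover of $X^*$ by nonempty weak-star closed convex sets.*

(ii) (Fabian [5]) *$X$ is Asplund if and only if* (c) *always holds with its conclusion about $K$ replaced by $0\in\hat\partial_\delta f_1(x_1)+\hat\partial_\delta f_2(x_2)$.*

**Proof.** A countable cover is fragmenting by the Baire theorem for the compact space $M$. For (ii), take the family of singletons and use (2.3). By [18], $X$ is Asplund exactly when every nonempty weak-star compact subset of $X^*$ has nonempty relatively weak-star open subsets of arbitrarily small diameter. □

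The next result is the limiting form of Lemma 3.1. All the calculus below rests on it.

**Theorem 3.5.** *Let $\Omega$ be closed, $\Omega\ni x_\alpha\to\bar x$ and $\varepsilon_\alpha\to0$. Let the sets $K_\alpha\in\mathcal N_{\varepsilon_\alpha}(x_\alpha;\Omega)$ be uniformly bounded. Then, along a subnet, one can choose points of $K_\alpha$ that converge to an element of $N^\sharp(\bar x;\Omega)$.*

**Proof.** Consider triples $\beta=(\alpha,E,\delta)$ with $E\subset\Gamma(X)$ finite and $\delta>0$, directed by increasing $\alpha$ and $E$ and decreasing $\delta$. Lemma 3.1 gives $x_\beta'\in\Omega\cap B(x_\alpha,\delta)$ and $K'_\beta\in\mathcal N_{\varepsilon_\alpha+\delta}(x'_\beta;\Omega)$ such that $K'_\beta\subset K_\alpha$ and each $\varphi\in E$ has oscillation at most $\delta$ on $K_\beta'$.

Pick $p_\beta\in K'_\beta$. By Proposition 2.3(i), a subnet converges to some $\xi$. The oscillation bounds give $K_\beta'\to\xi$ along this subnet, so $\xi\in N^\sharp(\bar x;\Omega)$. □

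## 4. Covering and inverse images

A number $\kappa>0$ is a *covering modulus* of $F:X\rightrightarrows Y$ around $(\bar x,\bar y)\in\operatorname{gph}F$ if, for some $r>0$,
$$B(y,\kappa t)\subset F(B(x,t))\quad\text{whenever }(x,y)\in\operatorname{gph}F\cap B((\bar x,\bar y),r),\ 0<t\le r.$$
Let $\operatorname{cov}F(\bar x,\bar y)$ be the supremum of these moduli, or $0$ if there are none. The following formula has the same form as the finite dimensional one in [14].

**Theorem 4.1.** *If $F$ has closed graph, then*
$$\operatorname{cov}F(\bar x,\bar y)=\inf\{\|\zeta_X\|\mid\zeta\in N^\sharp((\bar x,\bar y);\operatorname{gph}F),\ \|\zeta_Y\|=1\}. \tag{4.1}$$
*The infimum is attained when it is finite.*

**Proof.** Let $\kappa$ be a covering modulus and let $\zeta$ be as in (4.1), with approximating net $((x_\alpha,y_\alpha),\varepsilon_\alpha,K_\alpha)$. Fix $\gamma\in(0,1)$. Eventually $\|p\|\le\|\zeta_X\|+\gamma$ and $\|q\|>1-\gamma$ for all $(p,q)\in K_\alpha$. By (2.1) there is a unit vector $v\in Y$, depending on $\alpha$, with $\langle q,v\rangle>1-\gamma$ for all these $q$.

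For small $t>0$ choose $u\in B(x_\alpha,t)$ with $y_\alpha+\kappa tv\in F(u)$. Then
$$(1-\gamma)\kappa t-(\|\zeta_X\|+\gamma)t\le m_{K_\alpha}(u-x_\alpha,\kappa tv)\le\varepsilon_\alpha(1+\kappa)t.$$
Dividing by $t$ and passing to the limit in $\alpha$ and $\gamma$ gives $\kappa\le\|\zeta_X\|$. This proves "$\le$".

Now let $\kappa>\operatorname{cov}F(\bar x,\bar y)$. There are $(x_k,y_k)\to(\bar x,\bar y)$ in the graph, positive $t_k\to0$, and $v_k\in B(y_k,\kappa t_k)\setminus F(B(x_k,t_k))$. Put $\delta_k:=\sqrt{t_k}$. Apply Ekeland's principle with constant $1$ to $\|y-v_k\|$ on $\operatorname{gph}F$, starting at $(x_k,y_k)$ and using the metric $\kappa\|x-x'\|+\delta_k\|y-y'\|$.

We obtain $(x'_k,y'_k)\in\operatorname{gph}F$ with $\|x_k'-x_k\|\le t_k$ and $\|y'_k-y_k\|\le\kappa\delta_k$. In particular $w_k:=v_k-y'_k\ne0$. Moreover,
$$\|w_k-e\|\ge\|w_k\|-\kappa\|h\|-\delta_k\|e\|\quad\text{if }(x'_k+h,y'_k+e)\in\operatorname{gph}F. \tag{4.2}$$

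Let $Q_k:=\{q\in\mathbb B^*\mid\langle q,w_k\rangle\ge(1-\delta_k)\|w_k\|\}$. If $2\|e\|\le\delta_k\|w_k\|$, a functional norming $w_k-e$ belongs to $Q_k$. Hence $\|w_k-e\|\le\|w_k\|-m_{Q_k}(e)$. With (4.2) this shows that
$$\kappa\mathbb B^*\times Q_k\in\mathcal N_{\delta_k}((x'_k,y'_k);\operatorname{gph}F).$$
Theorem 3.5 gives a virtual normal $\zeta$ with $\|\zeta_X\|\le\kappa$ and $\|\zeta_Y\|=1$. This proves "$\ge$". Attainment follows from the compactness of closed bounded subsets of $(X\times Y)^\sharp$. □

The next theorem is the counterpart of [16, Corollary 4.4], without invertibility of the derivative.

**Theorem 4.2.** *Let $\Phi:X\to Y$ be continuous, and strictly differentiable at $\bar x$ with derivative $A$. Let $\Lambda\subset Y$ be closed and contain $\bar y:=\Phi(\bar x)$. Assume that*
$$\eta\in N^\sharp(\bar y;\Lambda),\quad A^\sharp\eta=0\quad\Longrightarrow\quad\eta=0. \tag{4.3}$$
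*Then $F(x):=\Phi(x)-\Lambda$ satisfies $\operatorname{cov}F(\bar x,0)>0$, and*
$$N^\sharp(\bar x;\Phi^{-1}(\Lambda))\subset A^\sharp N^\sharp(\bar y;\Lambda). \tag{4.4}$$
*If $A$ is surjective, then (4.3) is automatic and (4.4) is an equality.*

**Proof.** Put $\Omega:=\Phi^{-1}(\Lambda)$. For each of the nets $x_\alpha\to\bar x$ below, strict differentiability provides $\gamma_\alpha\to0$ such that $\Phi-A$ is $\gamma_\alpha$-Lipschitzian near $x_\alpha$.

We first prove covering. Let $\zeta\in N^\sharp((\bar x,0);\operatorname{gph}F)$ have approximating net $((x_\alpha,y_\alpha),\varepsilon_\alpha,K_\alpha)$. Put $\eta:=-\zeta_Y$ and $z_\alpha:=\Phi(x_\alpha)-y_\alpha\in\Lambda$. The increments $(0,z_\alpha-z)$ with $z\in\Lambda$ stay in the graph. Hence $\{-q\mid(p,q)\in K_\alpha\}\in\mathcal N_{\varepsilon_\alpha}(z_\alpha;\Lambda)$, and so $\eta\in N^\sharp(\bar y;\Lambda)$.

The increments $(h,\Phi(x_\alpha+h)-\Phi(x_\alpha))$ also stay in the graph. Hence
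$$m_{K_\alpha}(h,Ah)\le[\varepsilon_\alpha(1+\|A\|+\gamma_\alpha)+R\gamma_\alpha]\,\|h\|$$
for small $h$, and by homogeneity for all $h$. By (2.1) there are $(p_\alpha,q_\alpha)\in K_\alpha$ with $\|p_\alpha+A^*q_\alpha\|\to0$. Thus $\zeta_X=A^\sharp\eta$. Now (4.3) and the attainment in Theorem 4.1 give $\operatorname{cov}F(\bar x,0)>0$.

Apply covering at the points $(u,\Phi(u)-z)$. We find $c>0$ such that, for every $(u,z)\in X\times\Lambda$ near $(\bar x,\bar y)$, some $u'\in\Omega$ satisfies
$$\|u'-u\|\le c\|\Phi(u)-z\|. \tag{4.5}$$

To prove (4.4), let $\xi\in N^\sharp(\bar x;\Omega)$ have approximating net $(x_\alpha,\varepsilon_\alpha,K_\alpha)$, and put $b:=(R+1)c$. Take $\alpha$ sufficiently far in the net, and let $u=x_\alpha+h$ and $z=\Phi(x_\alpha)+e\in\Lambda$ with $h,e$ small. The point $u'$ in (4.5) is then close to $x_\alpha$, so
$$\begin{aligned}m_{K_\alpha}(h)&\le m_{K_\alpha}(u'-x_\alpha)+R\|u-u'\|\le\varepsilon_\alpha\|h\|+b\|\Phi(u)-z\|\\&\le(\varepsilon_\alpha+b\gamma_\alpha)\|h\|+b\|e-Ah\|.\end{aligned}$$
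The set
$$L_\alpha:=\{(p-A^*q,q)\mid p\in K_\alpha,\ \|q\|\le b\}$$
has $m_{L_\alpha}(h,e)=m_{K_\alpha}(h)-b\|e-Ah\|$. Therefore $L_\alpha\in\mathcal N_{\varepsilon_\alpha+b\gamma_\alpha}((x_\alpha,\Phi(x_\alpha));X\times\Lambda)$.

By Theorem 3.5 and Proposition 2.5, along a subnet there are $p_\alpha\in K_\alpha$ and $q_\alpha$ with $\|p_\alpha-A^*q_\alpha\|\to0$ and $q_\alpha\to\eta\in N^\sharp(\bar y;\Lambda)$. Since $p_\alpha\to\xi$, we get $\xi=A^\sharp\eta$.

Finally, let $A$ be surjective. Then $\|A^*q\|\ge a\|q\|$ for some $a>0$. This inequality extends to $Y^\sharp$ and gives (4.3). Let $\eta\in N^\sharp(\bar y;\Lambda)$ have approximating net $(y_\alpha,\varepsilon_\alpha,K_\alpha)$. By the Lyusternik–Graves theorem (see [15]), every $y$ near $\bar y$ has a preimage under $\Phi$ within $O(\|y-\bar y\|)$ of $\bar x$. So we may write $y_\alpha=\Phi(x_\alpha)$ with $x_\alpha\to\bar x$. For $u\in\Omega$ near $x_\alpha$,
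$$m_{A^*K_\alpha}(u-x_\alpha)\le m_{K_\alpha}(\Phi(u)-y_\alpha)+R\gamma_\alpha\|u-x_\alpha\|\le[\varepsilon_\alpha(\|A\|+\gamma_\alpha)+R\gamma_\alpha]\,\|u-x_\alpha\|.$$
As $A^*K_\alpha\to A^\sharp\eta$, this proves $A^\sharp\eta\in N^\sharp(\bar x;\Omega)$. □

**Corollary 4.3** (exact extremal principle). *Let $\Omega_1,\Omega_2$ be closed and $\bar x\in\Omega_1\cap\Omega_2$. Suppose that $(\Omega_1-a_k)\cap\Omega_2\cap U=\emptyset$ for a neighborhood $U$ of $\bar x$ and a sequence $a_k\to0$. Then there is*
$$\xi\in N^\sharp(\bar x;\Omega_1)\cap(-N^\sharp(\bar x;\Omega_2))\quad\text{with }\|\xi\|=1.$$
*In particular, $N^\sharp(\bar x;\Omega)\ne\{0\}$ at every boundary point of a closed set.*

**Proof.** Suppose there is no such $\xi$. Take $\Phi(x)=(x,x)$ and $\Lambda=\Omega_1\times\Omega_2$. If a net $(q_{1\alpha},q_{2\alpha})$ converges to $\eta\in N^\sharp((\bar x,\bar x);\Lambda)$ and $\|q_{1\alpha}+q_{2\alpha}\|\to0$, then the marginals of $\eta$ are opposite. By Proposition 2.5 they are zero, so (4.3) holds.

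Covering now gives, for large $k$, a point $x\in U$ with $(-a_k,0)\in\Phi(x)-\Lambda$. This contradicts the hypothesis. For the last assertion take $\Omega_2=\{\bar x\}$. □

**Corollary 4.4.** *An l.s.c. function $f$ finite at $\bar x$ is Lipschitzian around $\bar x$ if and only if $\partial^\sharp_\infty f(\bar x)=\{0\}$. In that case $\partial^\sharp f(\bar x)$ is nonempty and compact.*

**Proof.** Let $F(\mu):=\{x\mid f(x)\le\mu\}$. By Theorem 4.1, $\partial^\sharp_\infty f(\bar x)=\{0\}$ exactly when $F$ has a covering modulus $\kappa$ around $(f(\bar x),\bar x)$. Covering means that $f(u)\le\mu+\|u-x\|/\kappa$ for $(x,\mu)\in\operatorname{epi}f$ near $(\bar x,f(\bar x))$ and $u$ near $\bar x$.

This holds if $f$ is locally $1/\kappa$-Lipschitzian. Conversely, if it holds, the choice $(x,\mu)=(\bar x,f(\bar x))$ and lower semicontinuity show that $f$ is continuous at $\bar x$. The choice $\mu=f(x)$ then gives the Lipschitz property.

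In that case (4.1) bounds the closed set $\partial^\sharp f(\bar x)$ by $1/\kappa$. Theorem 3.5, applied to $\kappa^{-1}\mathbb B^*\times\{-1\}\in\mathcal N_0((\bar x,f(\bar x));\operatorname{epi}f)$, shows that it is nonempty. □

## 5. Sum rules, marginal functions and chain rules

The rules of this section all follow from one lemma. Let $A_i:V\to Z_i$ and $T:V\to X$ be linear, let $\Lambda_i\subset Z_i$ be closed for $i=1,2$, and put
$$\Omega:=A_1^{-1}(\Lambda_1)\cap A_2^{-1}(\Lambda_2).$$
A *normal pair at* $v\in\Omega$ is a net $(q_{1\alpha},q_{2\alpha})$ in $Z_1^*\times Z_2^*$ such that each $q_{i\alpha}$ converges to an element of $N^\sharp(A_iv;\Lambda_i)$. Its *sum* is the net $A_1^*q_{1\alpha}+A_2^*q_{2\alpha}$.

**Lemma 5.1.** *Let $M\subset\Omega\cap T^{-1}(\bar x)$ be nonempty and compact, with*
$$\operatorname{gap}(M,\Omega\cap T^{-1}(x))\to0\quad\text{as }x\to\bar x\text{ in }T(\Omega).$$
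*Suppose that at each $v\in M$ every normal pair whose sum tends to $0$ has both limits equal to $0$. Then for every $\xi\in N^\sharp(\bar x;T(\Omega))$ there is a normal pair at some $v\in M$ whose sum tends to $T^\sharp\xi$.*

**Proof.** Take an approximating net $(x_\alpha,\varepsilon_\alpha,K_\alpha)$ for $\xi$. Choose $v_\alpha\in\Omega$ with $Tv_\alpha=x_\alpha$ and $\operatorname{dist}(v_\alpha,M)\to0$. Along a subnet, $v_\alpha\to v\in M$. Since $T^*K_\alpha\in\mathcal N_{\varepsilon_\alpha\|T\|}(v_\alpha;\Omega)$, we have $T^\sharp\xi\in N^\sharp(v;\Omega)$.

Let $A:=(A_1,A_2)$ and $\Lambda:=\Lambda_1\times\Lambda_2$. Every $\eta\in N^\sharp(Av;\Lambda)$ is the limit of a net in $Z_1^*\times Z_2^*$. By Proposition 2.5 this net is a normal pair, and its sum tends to $A^\sharp\eta$. Thus the hypothesis gives (4.3), and (4.4) gives the conclusion. □

**Theorem 5.2.**

(i) *Let $\Omega_1,\Omega_2$ be closed sets containing $\bar x$, with $N^\sharp(\bar x;\Omega_1)\cap(-N^\sharp(\bar x;\Omega_2))=\{0\}$. Then*
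$$N^\sharp(\bar x;\Omega_1\cap\Omega_2)\subset N^\sharp(\bar x;\Omega_1)+N^\sharp(\bar x;\Omega_2).$$

(ii) *Let $f_1,f_2$ be l.s.c. and finite at $\bar x$, with $\partial^\sharp_\infty f_1(\bar x)\cap(-\partial^\sharp_\infty f_2(\bar x))=\{0\}$. This holds if one of them is Lipschitzian around $\bar x$. Then*
$$\partial^\sharp(f_1+f_2)(\bar x)\subset\partial^\sharp f_1(\bar x)+\partial^\sharp f_2(\bar x),\qquad\partial_\infty^\sharp(f_1+f_2)(\bar x)\subset\partial_\infty^\sharp f_1(\bar x)+\partial_\infty^\sharp f_2(\bar x).$$

**Proof.** For (i), use Lemma 5.1 with identity operators and $M=\{\bar x\}$.

For (ii), take $V=X\times\mathbb R^2$, $\Lambda_i=\operatorname{epi}f_i$ and
$$A_i(x,s_1,s_2)=(x,s_i),\qquad T(x,s_1,s_2)=(x,s_1+s_2).$$
Then $T(\Omega)=\operatorname{epi}(f_1+f_2)$. If $(x,\mu)$ tends to $(\bar x,(f_1+f_2)(\bar x))$ in this set, lower semicontinuity of both functions gives $f_1(x)\to f_1(\bar x)$. The points $(x,f_1(x),\mu-f_1(x))\in\Omega$ show that $M=\{(\bar x,f_1(\bar x),f_2(\bar x))\}$ has the required property.

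A normal pair $q_{i\alpha}=(p_{i\alpha},-\lambda_{i\alpha})$ has sum $(p_{1\alpha}+p_{2\alpha},-\lambda_{1\alpha},-\lambda_{2\alpha})$. If the sum tends to $0$, the limits of the $p_{i\alpha}$ are opposite singular subgradients and hence vanish. Since $T^\sharp(\xi,-\lambda)=(\xi,-\lambda,-\lambda)$, the lemma with $\lambda=1$ and $\lambda=0$ gives the two inclusions. The statement about Lipschitzian summands is Corollary 4.4. □

Next consider the marginal function and its solution set,
$$\vartheta(x):=\inf\{f(x,y)\mid y\in F(x)\},\qquad S(x):=\{y\in F(x)\mid f(x,y)=\vartheta(x)\}.$$
In [16, Theorem 4.1] the cost $f$ is strictly differentiable at the solutions; here it need only be l.s.c. Let $\pi:X\times Y\to X$ be the projection, so that $\pi^\sharp$ extends $p\mapsto(p,0)$.

**Theorem 5.3.** *Let $f$ be l.s.c., let $F$ have closed graph, and let $\vartheta(\bar x)$ be finite. Let $M_0\subset S(\bar x)$ be compact, with $\operatorname{gap}(M_0,S(x))\to0$ as $x\to\bar x$ in $\{\vartheta<\infty\}$. Suppose that*
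$$\partial^\sharp_\infty f(\bar x,\bar y)\cap(-N^\sharp((\bar x,\bar y);\operatorname{gph}F))=\{0\}\quad\forall\bar y\in M_0.$$
*Then for every $\xi\in\partial^\sharp\vartheta(\bar x)$ there is $\bar y\in M_0$ with*
$$\pi^\sharp\xi\in\partial^\sharp f(\bar x,\bar y)+N^\sharp((\bar x,\bar y);\operatorname{gph}F).$$
*The same holds with $\partial^\sharp_\infty$ in place of $\partial^\sharp$.*

**Proof.** Take $V=X\times Y\times\mathbb R$, $\Lambda_1=\operatorname{epi}f$, $\Lambda_2=\operatorname{gph}F$ and
$$A_1=I,\qquad A_2(x,y,\mu)=(x,y),\qquad T(x,y,\mu)=(x,\mu).$$
The gap assumption makes $S(x)$ nonempty for $x$ near $\bar x$ with $\vartheta(x)<\infty$. Hence $T(\Omega)$ and $\operatorname{epi}\vartheta$ agree near $(\bar x,\vartheta(\bar x))$, and $M=\{\bar x\}\times M_0\times\{\vartheta(\bar x)\}$ has the property required in Lemma 5.1.

A normal pair $q_{1\alpha}=(z_{1\alpha},-\lambda_\alpha)$, $q_{2\alpha}=z_{2\alpha}$ has sum $(z_{1\alpha}+z_{2\alpha},-\lambda_\alpha)$. If the sum tends to $0$, both limits vanish by the qualification condition. Since $T^\sharp(\xi,-\lambda)=(\pi^\sharp\xi,-\lambda)$, the lemma gives both assertions. □

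**Theorem 5.4.** *Let $G:X\rightrightarrows Y$ and $F:Y\rightrightarrows Z$ have closed graphs, and let $\bar z\in(F\circ G)(\bar x)$. Let $M_0\subset G(\bar x)\cap F^{-1}(\bar z)$ be compact, with*
$$\operatorname{gap}(M_0,G(x)\cap F^{-1}(z))\to0\quad\text{as }(x,z)\to(\bar x,\bar z)\text{ in }\operatorname{gph}(F\circ G).$$
*Suppose that for each $\bar y\in M_0$,*
$$\eta\in D^\sharp F(\bar y,\bar z)(0),\quad 0\in D^\sharp G(\bar x,\bar y)(\eta)\quad\Longrightarrow\quad\eta=0.$$
*Then for all $\theta\in Z^\sharp$,*
$$D^\sharp(F\circ G)(\bar x,\bar z)(\theta)\subset\bigcup_{\bar y\in M_0}D^\sharp G(\bar x,\bar y)\big(D^\sharp F(\bar y,\bar z)(\theta)\big).$$

**Proof.** Take $V=X\times Y\times Z$, $\Lambda_1=\operatorname{gph}G$ and $\Lambda_2=\operatorname{gph}F$. Let $A_1,A_2,T$ be the projections onto $X\times Y$, $Y\times Z$ and $X\times Z$, and let $M=\{\bar x\}\times M_0\times\{\bar z\}$.

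A normal pair can be written as $(p_\alpha,-q_\alpha)$, $(q'_\alpha,-r_\alpha)$, where all four component nets converge. Its sum is $(p_\alpha,q'_\alpha-q_\alpha,-r_\alpha)$. Suppose the three components of the sum tend to $\xi$, $0$ and $-\theta$. Then $q_\alpha$ and $q'_\alpha$ have a common limit $\eta$, and
$$\xi\in D^\sharp G(\bar x,\bar y)(\eta),\qquad\eta\in D^\sharp F(\bar y,\bar z)(\theta).$$
With $\xi=0$ and $\theta=0$ this verifies the hypothesis of Lemma 5.1. If $\zeta$ is a virtual normal to $\operatorname{gph}(F\circ G)$ with marginals $\xi$ and $-\theta$, then $T^\sharp\zeta$ has marginals $\xi$, $0$, $-\theta$. So the same computation gives the conclusion. □

In particular, let $\Phi:X\to Y$ be continuous and let $f$ be l.s.c. and finite at $\bar y=\Phi(\bar x)$. Taking $G=\Phi$ and $F(y)=[f(y),\infty)$ gives
$$\partial^\sharp(f\circ\Phi)(\bar x)\subset D^\sharp\Phi(\bar x,\bar y)\big(\partial^\sharp f(\bar y)\big),$$
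and likewise for $\partial^\sharp_\infty$, provided that $0\notin D^\sharp\Phi(\bar x,\bar y)(\eta)$ for every nonzero $\eta\in\partial^\sharp_\infty f(\bar y)$.

## 6. Uniqueness and relations with other constructions

Suppose that $N'$ assigns a set $N'(\bar x;\Omega)\subset X^\sharp$ to each point $\bar x$ of each closed subset $\Omega$ of each Banach space $X$. Consider the following properties.

- **(N1)** $N'(\bar x;A^{-1}(\Lambda))=A^\sharp N'(A\bar x;\Lambda)$ for every surjective linear $A$.
- **(N2)** $N'((\bar x,0);\Omega\times(-\infty,0])=N'(\bar x;\Omega)\times[0,\infty)$.
- **(N3)** Formula (4.1) holds with $N'$ in place of $N^\sharp$ for all multifunctions with closed graph.

Property (N2) fixes the orientation of normals. None of the three involves a sum or an intersection of nonsmooth objects.

**Theorem 6.1.** *The cone $N^\sharp$ satisfies* (N1)–(N3). *If $N'$ satisfies* (N1)–(N3), *then the closure of $N'(\bar x;\Omega)$ in $X^\sharp$ equals $N^\sharp(\bar x;\Omega)$ for every closed $\Omega$ and every $\bar x\in\Omega$.*

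**Proof.** The first assertion follows from Theorem 4.2, formula (2.4) and Theorem 4.1. For the second, it suffices to show that
$$N'(\bar x;\Omega)\subset\operatorname{cl}N''(\bar x;\Omega)$$
for any two assignments satisfying (N1)–(N3). Fix $\xi\in N'(\bar x;\Omega)$ and $\varphi_1,\dots,\varphi_n\in\Gamma(X)$. We shall find $\xi_k\in N''(\bar x;\Omega)$ with $\varphi_i(\xi_k)\to\varphi_i(\xi)$ for each $i$.

Put $R:=\|\xi\|+1$ and $Z:=X\times\mathbb R$. Each $\varphi_i$ is the supremum of its minorants $\langle\cdot,v\rangle+c$ with $v\in X$. If $\varphi_i$ is $l$-Lipschitzian, these satisfy $\|v\|\le l$ and $c\le\varphi_i(0)$. On $R\mathbb B^*$ only those with $c\ge\varphi_i(0)-2lR-1$ are needed, and they form a bounded set $D_i\subset Z$.

For a large constant $b$, the seminorms
$$\nu_i(p,s):=\sup_{(v,c)\in D_i}|\langle p,v\rangle+s(c+b)|$$
belong to $\Gamma(Z)$ and satisfy $\nu_i(p,1)=\varphi_i(p)+b\ge1$ on $R\mathbb B^*$. By continuity,
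$$\nu_i(\xi',1)=\varphi_i(\xi')+b\quad\text{for all }\xi'\in X^\sharp\text{ with }\|\xi'\|<R. \tag{6.1}$$
Add $\nu_{n+1}(p,s):=|s|$ and $\nu_{n+2}(p,s):=\|p\|+|s|$, and normalize by $\tilde\nu_i:=\nu_i/\nu_i(\xi,1)$. Then
$$|\cdot|_1:=\max_i\tilde\nu_i,\qquad|\cdot|_2:=\frac1{n+2}\sum_i\tilde\nu_i$$
are equivalent weak-star l.s.c. norms on $Z^*$. They are therefore the dual norms of two renormings $Z_1,Z_2$ of $Z$.

Let $\Lambda:=\Omega\times(-\infty,0]$, and define $F:Z_1\rightrightarrows Z_2$ by $F(z):=z-\Lambda$. Its graph is the inverse image of $\Lambda$ under the surjection $(z,w)\mapsto z-w$, whose adjoint is $q\mapsto(q,-q)$. Thus (N1)–(N3) give
$$\operatorname{cov}F((\bar x,0),0)=\inf\{|\theta|_1\mid\theta\in N'(\bar x;\Omega)\times[0,\infty),\ |\theta|_2=1\}.$$
This number equals $1$, because $|\cdot|_1\ge|\cdot|_2$ and both norms equal $1$ at $(\xi,1)$.

The same formula holds for $N''$. Hence there are $\xi_k\in N''(\bar x;\Omega)$ and $s_k\ge0$ such that the numbers $\tilde\nu_i(\xi_k,s_k)$ have mean $1$ and maximum tending to $1$. Each of them therefore tends to $1$. The last two seminorms give $s_k\to1$ and $\|\xi_k\|\to\|\xi\|$. Since $\nu_i$ is Lipschitzian in $s$, (6.1) yields $\varphi_i(\xi_k)\to\varphi_i(\xi)$. □

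We now recall Ioffe's approximate subdifferential [8, 9] of a Lipschitzian function $g$. One has $p\in\partial_Ag(\bar x)$ if, for every finite dimensional subspace $L$, there are nets $x_\alpha\to\bar x$ and $p_\alpha\to p$ (weak-star) such that $p_\alpha|_L$ is a Fréchet subgradient at $0$ of $L\ni h\mapsto g(x_\alpha+h)$.

We use the following facts from [8, 9]. On Lipschitzian functions, $\partial_A$ contains $0$ at local minimizers and satisfies $\partial_A(g_1+g_2)\subset\partial_Ag_1+\partial_Ag_2$. It agrees with the convex subdifferential on convex functions, and its graph is norm × weak-star closed. With $d:=\operatorname{dist}(\cdot,\Omega)$, the nucleus of the G-normal cone is
$$N_G(\bar x;\Omega):=\bigcup_{\lambda>0}\lambda\,\partial_Ad(\bar x).$$

**Theorem 6.2.** *Let $\Omega\subset X$ be closed and $\bar x\in\Omega$.*

(i) *If $X$ is Asplund, every $\xi\in N^\sharp(\bar x;\Omega)$ has an approximating net of singletons. In particular, $N^\sharp$ is the limiting normal cone when $\dim X<\infty$.*

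(ii) *In every Banach space, $\rho(N^\sharp(\bar x;\Omega))=N_G(\bar x;\Omega)$.*

**Proof.** For (i), take an approximating net and apply Theorem 3.3(b) with the family of singletons and $\delta=\varepsilon_\alpha$. This replaces $K_\alpha$ by a subset of diameter at most $2\varepsilon_\alpha$, at a nearby point. By (2.3), any points of these subsets form the required net.

For (ii), let $\xi\in N^\sharp(\bar x;\Omega)$ have approximating net $(x_\alpha,\varepsilon_\alpha,K_\alpha)$, and put $\lambda:=2(R+1)$. Given $u$ near $x_\alpha$, compare it with $u'\in\Omega$ satisfying $\|u-u'\|\le2d(u)$. We obtain
$$\lambda d(u)-m_{K_\alpha}(u-x_\alpha)+\varepsilon_\alpha\|u-x_\alpha\|\ge0,$$
with equality at $u=x_\alpha$. The last two terms are convex in $u$, so some $q_\alpha\in\lambda\partial_Ad(x_\alpha)$ lies within $\varepsilon_\alpha$ of $K_\alpha$. Then $q_\alpha\to\xi$, hence $q_\alpha\to\rho(\xi)$ weak-star. Therefore $\rho(\xi)\in\lambda\partial_Ad(\bar x)$.

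Conversely, let $p\in\partial_Ad(\bar x)$, so that $\|p\|\le1$. Fix a finite dimensional $L$ and $\delta\in(0,1)$. There is $x\in B(\bar x,\delta)$ with
$$d(x+e)\ge d(x)+\langle p,e\rangle-\delta\|e\|\quad\text{for small }e\in L.$$
Comparing $h\in X$ with a nearest point $e\in L$, we get, for some $r>0$ and all $\|h\|\le r$,
$$d(x+h)-d(x)\ge\langle p,h\rangle-3\operatorname{dist}(h,L)-\delta\|h\|=m_K(h)-\delta\|h\|,$$
where $K:=p+3(\mathbb B^*\cap L^\perp)$.

Take $0<\gamma<\delta\min\{r,\delta\}$ and $z\in\Omega$ with $\|z-x\|\le d(x)+\gamma$. For $u\in\Omega\cap B(z,r)$ we have $d(x+u-z)\le d(x)+\gamma$, and therefore
$$\delta\|u-z\|-m_K(u-z)\ge-\gamma.$$
Apply Ekeland's principle with constant $\delta$ to the left-hand side on $\Omega\cap B(z,r)$, starting at $z$. It gives $z'\in\Omega$ with $\|z'-z\|\le\gamma/\delta<r$. By superadditivity of $m_K$, we obtain $K\in\mathcal N_{2\delta}(z';\Omega)$. Also $\|z'-\bar x\|\le4\delta$.

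Now apply Theorem 3.5 to the net indexed by $(L,\delta)$. Every point of $K$ agrees with $p$ on $L$, so the resulting virtual normal $\xi$ satisfies $\rho(\xi)=p$. Since $N^\sharp$ is a cone, (ii) follows. □

**Example 6.3.** Let $X=\ell^1\times\mathbb R$ and $\Omega=\operatorname{epi}(-\|\cdot\|)$. Suppose that $\{(p,-\lambda)\}\in\mathcal N_\varepsilon((x,\mu);\Omega)$, and let $t>0$ be small. The following increments all stay in $\Omega$.

- The increment $(0,t)$ gives $\lambda\ge-\varepsilon$.
- The increments $(\pm te_n,\,2|x_n|-t)$ give $\lambda\le2\varepsilon$, after we add the two inequalities and let $n\to\infty$.
- The increments $(h,\|h\|)$ then give $\|p\|\le4\varepsilon$.

Thus the normal cone of [16] at the origin is $\{0\}$. By (2.3), also $N^\sharp(0;\Omega)\cap X^*=\{0\}$, whereas $N^\sharp(0;\Omega)\ne\{0\}$ by Corollary 4.3. Theorem 6.1 now shows that no assignment whose values are always subsets of the dual space satisfies (N1)–(N3).

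**Remark 6.4.**

(a) Unlike the cone in [16], $N^\sharp$ is defined by nets and does not lie in $X^*$. Our theorems do not give full calculus for the sequential cone itself, which is impossible outside Asplund spaces [7].

(b) No normal compactness assumption appears because the qualification conditions are imposed on virtual normals, whose norms survive the passage to the limit. These conditions are accordingly at least as strong as their weak-star counterparts. By Theorem 6.2(i), in Asplund spaces the results of Sections 4 and 5 are a pointbased form of the known approximate calculus [15, 17]. Their new content concerns the remaining spaces, including $C$, $L^1$ and $L^\infty$.

(c) The gap conditions in Theorems 5.3 and 5.4 are a form of the lower semicompactness used in [16]. We ask for one compact set of limit points because we work with nets.
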